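# Maximum consistency is hard to approximate even when an almost perfect scale exists

Claude

*Autonomous unpublished manuscript*

## Abstract

The items of a clinical scale can be re-weighted so that a patient's total score tends to rise over time. The fraction of visit pairs on which it rises is called the consistency of the weights. Benesh, Alcalay, Mirelman and Shamir proved that maximizing consistency exactly is NP-hard for binary weights. Earlier work on feasible subsystems gives a nearly linear inapproximability factor, but only on datasets where every scale performs poorly.

Here we prove that this factor persists when an almost perfect scale exists. Fix constants $\eta,\beta\in(0,1)$. For datasets with $s$ visit pairs and $s$ items, it is NP-hard to distinguish the case where binary weights reach consistency $1-2^{-(\log s)^{1-\beta}}$ from the case where no non-negative real weights make more than $s^{\eta}$ pairs consistent. The reduction is deterministic. Unless P = NP, the bound $s^\eta$ cannot be replaced by a constant, and the error term cannot be replaced by $s^{-c}$ with $c>0$ independent of $\eta$.

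## 1 Introduction

Benesh et al. [1] build progression indexes for Parkinson's disease by giving a non-negative weight to each binary item of a rating scale. A pair of visits of one patient is *consistent* if the later visit receives a strictly higher score. A dataset with $s$ such pairs and $m$ items is described by a matrix of differences $\mathbf A\in\{-1,0,1\}^{s\times m}$, and pair $l$ is consistent with $\mathbf w\in\mathbb R_+^m$ when $(\mathbf{Aw})_l>0$. The *consistency* of $\mathbf w$ is the fraction of consistent pairs. The problem Cons maximizes it over real weights, and Cons-Int maximizes it over integer weights in $\{0,\dots,B\}$. The theorem of [1, Supplementary A.5] says that exact maximization is NP-hard already for $B=1$.

A progression index is sought because a good one is believed to exist. One would therefore like to know what can be computed when some weights order nearly all pairs correctly. If they order all pairs correctly, linear programming finds real weights that do the same. This might suggest that a small fraction of noisy pairs costs little.

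We show that in the worst case it costs almost everything. Even if a plain sum of selected items has consistency $1-o(1)$, it is NP-hard to find non-negative weights with more than $s^\eta$ consistent pairs, for any fixed $\eta\in(0,1)$. The main step is a probabilistically checkable proof (PCP) whose tests have very few accepting answers, and which stays sound when each proof position may hold a long list of values.

## 2 Results

### 2.1 The hardness gap

Logarithms are to base 2.

**Theorem 1:** Fix $\eta,\beta\in(0,1)$ and put $\varepsilon(s)=2^{-(\log s)^{1-\beta}}$. There is a deterministic polynomial-time reduction from 3-SAT to datasets with $s$ patients, two visits per patient and $m=s$ items, with the following properties.

1. If the formula is satisfiable, some $\mathbf w\in\{0,1\}^m$ with at most $\varepsilon(s)s$ non-zero entries has consistency at least $1-\varepsilon(s)$.
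2. If the formula is unsatisfiable, every $\mathbf w\in\mathbb R_+^m$ makes at most $s^\eta$ pairs consistent.

Part 1 uses the most restricted weights considered in [1], and part 2 allows the most general ones. The theorem thus applies to Cons and to Cons-Int for every $B\ge1$.

It also applies to the penalized objectives of [1, Supplementary A.4], which subtract a multiple of the sum of the weights, the number of non-zero weights, or the number of decreasing pairs. For fixed penalty coefficients, their optimum is $(1-o(1))s$ in the first case and at most $s^\eta$ in the second.

### 2.2 Comparison with earlier bounds

Table 1 lists the gaps that follow from earlier work. The two middle rows are explained in Section 3.

| Source | Consistency in yes-instances, at least | Consistency in no-instances, at most |
|---|---|---|
| Benesh et al. [1] | a given threshold | one pair less, for binary weights |
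| Derived from independent set [2–4] | $s^{-\eta}$ | $s^{-1+\eta}$ |
| Derived from agnostic learning [5] | $1-\delta$, for constant $\delta>0$ | $\delta$ |
| **Theorem 1** | $1-2^{-(\log s)^{1-\beta}}$ | $s^{-1+\eta}$ |

Table 1: NP-hard gaps for maximum consistency.

### 2.3 Limits on further improvement

**Proposition 2:**

1. For each fixed integer $j\geq 0$, one can decide in polynomial time whether some $\mathbf w\in\mathbb R_+^m$ makes more than $j$ pairs consistent.
2. Fix $\eta\in(0,1)$ and let $s\ge2$. If some $\mathbf w\in\mathbb R_+^m$ has consistency greater than $1-s^{-\eta}/4$, then non-negative weights with more than $s^\eta$ consistent pairs can be found in polynomial time.

Hence, unless P = NP, Theorem 1 fails with a constant in place of $s^\eta$. It also fails with $s^{-c}$ in place of $\varepsilon(s)$ whenever $c>\eta$.

## 3 Discussion

**Contributions and key findings.** The ratio $s^{1-\eta}$ by itself follows from known results. Our contribution is the position of the gap: almost all pairs in one case, and only $s^\eta$ pairs in the other. To our knowledge, this was not known even with a positive constant in place of $1-\varepsilon(s)$.

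**Other approaches.** Amaldi and Kann [2] related constrained and binary versions of the maximum feasible subsystem problem to independent set. In our notation, vertex $i$ of a graph gives the row $w_i-\sum_{j\sim i}w_j>0$, and the optimum is the independence number. The theorems of Håstad [3] and Zuckerman [4] then give the second row of Table 1. This encoding cannot prove Theorem 1. If an independent set contains a $1-\delta$ fraction of the vertices, deleting the vertices of a maximal matching leaves one with at least a $1-2\delta$ fraction.

Feldman, Guruswami, Raghavendra and Wu [5] proved that weak agnostic learning of disjunctions by halfspaces is NP-hard. The third row of Table 1 can be derived from their instances. One takes a positive example as the later visit, and the coordinatewise OR of constantly many negative examples as the earlier visit. We do not use this derivation.

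**Origins of the techniques.** Indexing items by the accepting answers of a verifier follows Feige et al. [6]. Combining few accepting answers with a disperser follows the work on clique [3, 4]. Our verifier shares answers between queries in the manner of Samorodnitsky and Trevisan [7] and Håstad and Wigderson [8], and its analysis uses the telescoping argument for counting linear hypergraphs [9]. Dinur and Safra [10] used low-error PCPs to obtain soundness against lists, and [5] uses sparse noise to control spread-out weights.

Encoding by low-degree polynomials and testing with random products appear in work of Dinur and Guruswami [11], Khot and Saket [12] and Huang [13]. Lemma 4 is a form of the flat extension theorem [14, 15]. Guruswami, Ren and Tang [16] apply a flatness argument to low-rank moment matrices in a hardness reduction. An additional difficulty here is that decoded solutions can cancel when they are restricted to a single variable. Lemma 5 overcomes this using only logarithmically many equations in the rank, which keeps the number of accepting answers small.

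**Limitations and future work.** Theorem 1 is a worst-case statement in which the number of items grows. It says nothing about a fixed questionnaire or a particular cohort. The exponent in the running time depends on $\eta$ and $\beta$ and is very large. We do not determine whether $\varepsilon(s)$ can be replaced by $s^{-c}$ for a small $c>0$ that depends on $\eta$.

## 4 Methods

### 4.1 Published results used

Apart from textbook facts, the proof uses two theorems.

**Theorem A** (Dinur, Fischer, Kindler, Raz and Safra [17]): For every $\theta\in(0,1)$ there is a constant $q$ with the following property. Given a 3-SAT formula of size $n$ and a finite field $\mathbb K$ with $|\mathbb K|\le2^{(\log n)^\theta}$, one can construct in polynomial time a list of equations over $\mathbb K$, each of degree at most two in at most $q$ variables. If the formula is satisfiable, the equations have a common solution. Otherwise every assignment satisfies at most a $2/|\mathbb K|$ fraction of them.

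**Theorem B** (Zuckerman [4, Theorem 1.9]): For every $\gamma\in(0,1)$ there are constants $C,c_0>0$ with the following property. Let $\delta=\delta(\ell)\in(0,1/2]$ satisfy $\log(1/\delta)=o(\ell)$, and let $N=2^\ell$ be sufficiently large. One can construct in time polynomial in $N$ a map $\Gamma:[N]\times[t]\to[N']$, with $N'\ge N^{c_0}$ and $t\le C\ell/\log(1/\delta)$, such that $|\Gamma(X\times[t])|\ge\delta N'$ whenever $|X|\ge N^\gamma$.

### 4.2 Test systems

A *test system* over a finite field $\mathbb F$ consists of a set $V$ of *cells* and a list of *tests*. Each test $\tau$ has a *scope* $S(\tau)\subseteq V$ and a list of *options*, each a subset of $S(\tau)\times\mathbb F$. Tests and options are counted with repetition.

An *$L$-list assignment* $\Lambda$ gives each cell $v$ a set $\Lambda(v)\subseteq\mathbb F$ of size at most $L$. It *passes* a test if some option of the test contains only pairs $(v,a)$ with $a\in\Lambda(v)$. The system is *satisfiable* if some 1-list assignment passes every test.

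The reduction first turns the equations of Theorem A into a test system with few options (Supplementary A.1–A.4). It then amplifies this system using Theorem B (A.5) and converts it into a dataset (A.6).

### 4.3 Parameters

Put $\gamma=\eta/3$ and $\theta=1-\beta/2$, and take $q,C,c_0$ from Theorems A and B. For a prime $k$, define
$$r=k^4,\qquad T=\lfloor\log r\rfloor+1,\qquad p=qT,\qquad D=4r,\qquad d=(q+1)\,r!.$$
Since $p=O(q\log k)$, we can fix $k$ so large that
$$k\ge8(p+3)\qquad\text{and}\qquad 5C(p+3)/k\le\gamma. \tag{1}$$
All of these numbers are constants. For a formula of size $n$, let
$$Q=4^{\lfloor(\log n)^\theta/(2d)\rfloor},\qquad L=\sqrt Q,\qquad \mathbb F=\mathbb F_Q,\qquad\mathbb K=\mathbb F_{Q^d}.$$
Then $|\mathbb K|\le2^{(\log n)^\theta}$. So both fields can be constructed by exhaustive search, and Theorem A applies to $\mathbb K$. Let $\mathcal E$ be the resulting list of equations. By padding the formula, we assume that $n$, and hence $Q$, is sufficiently large in terms of the constants.

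# Appendices

## A Supplementary text

### A.1 Functionals of low rank

Fix an algebraic closure $\overline{\mathbb F}\supseteq\mathbb K$. Let $Y$ be a finite set of variables and let $\mu:\mathbb F[Y]\to\mathbb F$ be linear. The largest ideal contained in $\ker\mu$ is
$$I(\mu)=\{f:\mu(fg)=0\text{ for all }g\in\mathbb F[Y]\}.$$
The *rank* of $\mu$ is the codimension of $I(\mu)$. Let $Z(\mu)\subseteq\overline{\mathbb F}^{\,Y}$ be the set of common zeros of $I(\mu)$.

**Lemma 3:** Let $\mu$ have rank at most $r$.

1. $Z(\mu)$ has at most $r$ points, and all their coordinates lie in $\mathbb K$.
2. For $Y'\subseteq Y$, the restriction $\mu'$ of $\mu$ to $\mathbb F[Y']$ has rank at most $r$, and every point of $Z(\mu')$ extends to a point of $Z(\mu)$.
3. If $\tilde\mu$ has rank at most $r$ and agrees with $\mu$ in degree at most $2r$, then $\tilde\mu=\mu$.

**Proof:** Let $\mathcal A=\mathbb F[Y]/I(\mu)$.

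(1) Points of $Z(\mu)$ correspond to $\mathbb F$-algebra homomorphisms $\mathcal A\to\overline{\mathbb F}$. Distinct homomorphisms are linearly independent over $\overline{\mathbb F}$, so there are at most $\dim\mathcal A\le r$ of them. The image of each is a field of degree at most $r$ over $\mathbb F$. This degree divides $d$, so the image lies in $\mathbb K$.

(2) The ideal $I'=I(\mu)\cap\mathbb F[Y']$ is contained in $I(\mu')$, and $\mathcal A'=\mathbb F[Y']/I'$ is a subalgebra of $\mathcal A$. This gives the rank bound. A point of $Z(\mu')$ defines a homomorphism $\mathcal A'\to\overline{\mathbb F}$. It extends to $\mathcal A$, because $\mathcal A$ is integral over $\mathcal A'$ and $\overline{\mathbb F}$ is algebraically closed.

(3) Both functionals vanish on the ideal $J=I(\mu)\cap I(\tilde\mu)$, of codimension at most $2r$. Consider the images in $\mathbb F[Y]/J$ of the polynomials of degree at most $0,1,2,\dots$. Once two consecutive images coincide, that image is closed under multiplication by the variables and is the whole quotient. Hence the polynomials of degree at most $2r$ span the quotient. ■

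Write $P_t$ for the space of polynomials in $\mathbb F[Y]$ of degree at most $t$. For a linear functional $\alpha$ on $P_{2D}$, let $\rho(\alpha)$ be the rank of the bilinear form $(f,g)\mapsto\alpha(fg)$ on $P_D$.

**Lemma 4:** Suppose $\alpha(1)\ne0$ and $\rho(\alpha)\le r$. There is a functional $\mu$ on $\mathbb F[Y]$ of rank at most $r$ that agrees with $\alpha$ on $P_{2r}$. Moreover, $I(\mu)$ contains every $f\in P_2$ such that $\alpha(fg)=0$ for all $g\in P_D$.

**Proof:** Let $\rho_t$ be the rank of the form on $P_t$. The $r+1$ numbers $\rho_{2r},\rho_{2r+2},\dots,\rho_{4r}$ are non-decreasing and lie in $\{1,\dots,r\}$. So $\rho_t=\rho_{t+2}$ for some $t$ with $2r\le t\le D-2$.

Let $\mathcal N$ be the radical of the form on $P_{t+2}$, and let $\mathcal U=P_{t+2}/\mathcal N$. The form on $P_t$ factors through the image of $P_t$ in $\mathcal U$, so this image has dimension at least $\rho_t=\dim\mathcal U$. Thus $P_{t+2}=P_t+\mathcal N$. Consequently, $f\in P_{t+2}$ lies in $\mathcal N$ as soon as $\alpha(fg)=0$ for all $g\in P_t$.

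Let $Y_a$ be a variable and let $f\in\mathcal N\cap P_{t+1}$. For $g\in P_t$ we have $\alpha((Y_af)g)=\alpha(f(Y_ag))=0$, so $Y_af\in\mathcal N$. The rule $\mathsf M_a[f]=[Y_af]$, for $f\in P_{t+1}$, therefore defines a linear operator on $\mathcal U$. These operators commute, since $\mathsf M_a\mathsf M_b[f]=[Y_aY_bf]$ for $f\in P_t$. Induction on the degree of a monomial gives $f(\mathsf M)[1]=[f]$ for all $f\in P_{t+2}$.

Since $\alpha$ vanishes on $\mathcal N$, it induces a functional $\bar\alpha$ on $\mathcal U$. Define $\mu(f)=\bar\alpha(f(\mathsf M)[1])$. Then $\mu$ agrees with $\alpha$ on $P_{t+2}$. The set $J=\{f:f(\mathsf M)[1]=0\}$ is an ideal of codimension at most $r$ inside $\ker\mu$, so $J\subseteq I(\mu)$. Each $f$ in the last assertion lies in $\mathcal N$, and hence in $J$. ■

### A.2 Decoding along a sequence of equations

**Coordinates.** By adding unused variables, we give each equation $c\in\mathcal E$ exactly $q$ distinct variables $v(c,1),\dots,v(c,q)$. Write the equation as $f_c=0$. Fix a basis $\xi_1,\dots,\xi_d$ of $\mathbb K$ over $\mathbb F$, and for a $d$-tuple $x$ put $\langle x\rangle=\sum_\lambda\xi_\lambda x_\lambda$. For blocks $Y^1,\dots,Y^q$ of $d$ variables each, expanding coefficients in this basis gives a polynomial identity over $\mathbb K$:
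$$f_c(\langle Y^1\rangle,\dots,\langle Y^q\rangle)=\sum_{\lambda=1}^d\xi_\lambda f_{c,\lambda}(Y^1,\dots,Y^q). \tag{2}$$
Each $f_{c,\lambda}$ has coefficients in $\mathbb F$ and degree at most two.

**Sequences and views.** From now on $Y$ consists of $p$ blocks $Y^{(i,u)}$ of $d$ variables, with $(i,u)\in[T]\times[q]$. We identify this index set with $[p]$. For $j=(i,u)$, let $Y[j]$ consist of the block $Y^{(i,u)}$ and all blocks with first index less than $i$. Put $\mathcal H_j=P_{2D}\cap\mathbb F[Y[j]]$.

For a sequence $\omega=(c_1,\dots,c_T)\in\mathcal E^T$, the *view* at $j=(i,u)$ is
$$\omega[j]=(c_1,\dots,c_{i-1},v(c_i,u)).$$
Write $f^{\omega}_{i,\lambda}=f_{c_i,\lambda}(Y^{(i,1)},\dots,Y^{(i,q)})$. A functional $\alpha$ on $P_{2D}$ is *$\omega$-admissible* if $\alpha(1)\ne0$ and $\alpha(f^\omega_{i,\lambda}g)=0$ for all $i,\lambda$ and all $g\in P_D$.

**Lemma 5:** Assume the formula is unsatisfiable. For each $j$ and each possible view $\nu$ at $j$, let $\mathcal L(j,\nu)$ be a set of at most $Q^r$ functionals on $\mathcal H_j$. Call $\omega$ *bad* if some $\omega$-admissible $\alpha$ has $\rho(\alpha)\le r$ and satisfies $\alpha|_{\mathcal H_j}\in\mathcal L(j,\omega[j])$ for every $j$. Then a uniformly random $\omega$ is bad with probability at most $Q^{-r/2}$.

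**Proof:** We first define lists of values for the variables of $\mathcal E$. Let $\alpha'$ be a functional on $\mathcal H_j$. By Lemma 3(3), at most one functional $\mu'$ on $\mathbb F[Y[j]]$ has rank at most $r$ and agrees with $\alpha'$ in degree at most $2r$. If it exists, put
$$\mathrm{Val}_j(\alpha')=\{\langle x^j\rangle:x\in Z(\mu')\},$$
where $x^j$ is block $j$ of $x$. Otherwise let $\mathrm{Val}_j(\alpha')$ be empty. By Lemma 3(1), this is a subset of $\mathbb K$ of size at most $r$.

For a prefix $\mathbf c=(c_1,\dots,c_{i-1})$ and a variable $v$, define
$$\mathrm{List}_{\mathbf c}(v)=\bigcup_{u\in[q]}\ \bigcup_{\alpha'\in\mathcal L((i,u),(\mathbf c,v))}\mathrm{Val}_{(i,u)}(\alpha'),$$
where views that never occur contribute nothing. This list has at most $qrQ^r$ elements.

We claim that if $\omega$ is bad, then some $c_i$ has a solution drawn from the lists of its prefix. Take $\alpha$ as in the statement and $\mu$ from Lemma 4. Let $\mu_i$ be the restriction of $\mu$ to the blocks with first index at most $i$, and put $Z_i=Z(\mu_i)$.

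Since $\mu(1)\ne0$, the set $Z_0$ consists of the empty tuple. By Lemma 3, each point of $Z_{i-1}$ has at least one extension in $Z_i$, and $|Z_T|\le r<2^T$. If every point had at least two extensions at every step, we would have $|Z_T|\ge2^T$. So for some $i$, some $x'\in Z_{i-1}$ has exactly one extension $x\in Z_i$.

Let $j=(i,u)$, and let $\mu'$ be the restriction of $\mu$ to $\mathbb F[Y[j]]$. By Lemma 3(2), the point $x'$ extends to a point of $Z(\mu')$, which in turn extends to a point of $Z_i$. The latter must be $x$. Hence the restriction of $x$ lies in $Z(\mu')$, and
$$\langle x^{j}\rangle\in\mathrm{Val}_j(\alpha|_{\mathcal H_j})\subseteq\mathrm{List}_{(c_1,\dots,c_{i-1})}(v(c_i,u)).$$
Each $f^\omega_{i,\lambda}$ lies in $I(\mu)$ by Lemma 4. It therefore lies in $I(\mu_i)$ and vanishes at $x$. By (2), the values $\langle x^{(i,1)}\rangle,\dots,\langle x^{(i,q)}\rangle$ solve $c_i$. This proves the claim.

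Now fix $i$ and the prefix. The lists are then fixed, and $c_i$ is still uniform in $\mathcal E$. Give each variable an independent uniform element of its list, or zero if the list is empty. An equation with a solution in the lists is satisfied with probability at least $(qrQ^r)^{-q}$. By Theorem A, such equations form at most a $2Q^{-d}(qrQ^r)^q$ fraction of $\mathcal E$. Summing over $i$ and using $d\ge(q+1)r$ gives
$$\Pr[\omega\text{ is bad}]\le2T(qr)^qQ^{-r}\le Q^{-r/2}.\qquad ■$$

### A.3 A correlation bound

For $\zeta=(\zeta_{i,\lambda})\in P_D^{Td}$, put $z_\omega(\zeta)=\sum_{i,\lambda}\zeta_{i,\lambda}f^\omega_{i,\lambda}\in P_{2D}$.

**Lemma 6:** Assume the formula is unsatisfiable. For all $\omega$, $j$ and views $\nu$ at $j$, let
$$\Delta_\omega:P_{2D}\to[-1,1],\quad U_\omega:P_{2D}\times P_D\to[-1,1],\quad U'_\omega:P_D\to[-1,1],\quad W_{j,\nu}:\mathcal H_j\to[-1,1].$$
Suppose $\sum_{\kappa\in\mathbb F}\Delta_\omega(f+\kappa)=0$ for every $f$ and $\omega$. Choose $\omega$, $y\in P_{2D}$, $g,g'\in P_D$, $\zeta\in P_D^{Td}$ and $h_j\in\mathcal H_j$ independently and uniformly. Then
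$$\Big|\,\mathbb E\Big[\Delta_\omega\Big(y+gg'+z_\omega(\zeta)+\sum_jh_j\Big)\,U_\omega(y,g)\,U'_\omega(g')\prod_jW_{j,\omega[j]}(h_j)\Big]\Big|\le2Q^{-r/2}.$$

**Proof:** Let $\psi(a)=(-1)^{\mathrm{Tr}(a)}$, where $\mathrm{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$. For a real function $\Phi$ on a finite $\mathbb F$-vector space and a linear functional $\alpha$, write $\widehat\Phi(\alpha)=\mathbb E_f\,\Phi(f)\psi(\alpha(f))$.

Fix $\omega$ and expand $\Delta_\omega=\sum_\alpha\widehat\Delta_\omega(\alpha)\,\psi\circ\alpha$. The hypothesis on $\Delta_\omega$ gives $\widehat\Delta_\omega(\alpha)=0$ whenever $\alpha(1)=0$. The average $\mathbb E_\zeta\,\psi(\alpha(z_\omega(\zeta)))$ is one if $\alpha$ vanishes on the image of $z_\omega$, and zero otherwise. So the expectation conditional on $\omega$ equals
$$\sum_{\alpha\ \omega\text{-admissible}}\widehat\Delta_\omega(\alpha)\,\Theta(\alpha)\prod_j\widehat W_{j,\omega[j]}(\alpha|_{\mathcal H_j}), \tag{3}$$
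where
$$\Theta(\alpha)=\mathbb E_g\big[\widehat U_\omega(\alpha;g)\,\widehat{U'_\omega}(\alpha_g)\big].$$
Here $\widehat U_\omega(\alpha;g)$ is the Fourier coefficient in the variable $y$, and $\alpha_g$ is the functional $g'\mapsto\alpha(gg')$ on $P_D$.

For uniform $g$, the functional $\alpha_g$ is uniform on a set of size $Q^{\rho(\alpha)}$. Parseval's identity gives $\mathbb E_g\,\widehat{U'_\omega}(\alpha_g)^2\le Q^{-\rho(\alpha)}$. By Cauchy–Schwarz,
$$|\Theta(\alpha)|\le Q^{-\rho(\alpha)/2}\,\chi(\alpha),\qquad\text{where }\chi(\alpha)=\big(\mathbb E_g\,\widehat U_\omega(\alpha;g)^2\big)^{1/2}.$$
Parseval also gives $\sum_\alpha\chi(\alpha)^2\le1$ and $\sum_\alpha\widehat\Delta_\omega(\alpha)^2\le1$, so $\sum_\alpha|\widehat\Delta_\omega(\alpha)|\chi(\alpha)\le1$. The absolute value of (3) is therefore at most
$$\max_{\alpha\ \omega\text{-admissible}}Q^{-\rho(\alpha)/2}\prod_j\big|\widehat W_{j,\omega[j]}(\alpha|_{\mathcal H_j})\big|, \tag{4}$$
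with an empty maximum read as zero.

Let $\mathcal L(j,\nu)=\{\alpha':|\widehat W_{j,\nu}(\alpha')|\ge Q^{-r/2}\}$. By Parseval it has at most $Q^r$ elements. Every factor in (4) is at most one. So (4) is always at most one, and it is at most $Q^{-r/2}$ unless $\omega$ is bad. Lemma 5 completes the proof. ■

### A.4 A test system with few options

**Lemma 7:** One can construct in polynomial time a test system over $\mathbb F$ in which each test has a scope of size at most $r$ and exactly $Q^{(p+3)k^3}$ options. If the formula is satisfiable, so is the system. Otherwise every $L$-list assignment passes at most a $Q^{-r/4}$ fraction of the tests.

**Proof:** Give each variable $v$ of $\mathcal E$ a block $X^v$ of $d$ new variables. Let $\sigma_\omega:\mathbb F[Y]\to\mathbb F[X]$ be the substitution $Y^{(i,u)}\mapsto X^{v(c_i,u)}$. For $h\in\mathcal H_j$, the polynomial $\sigma_\omega(h)$ depends only on $h$ and the view $\omega[j]$.

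For $e=(e_1,e_2)\in\mathbb Z_k^2$ and $j\in[p]$, let $\pi_j(e)=e_1+je_2\in\mathbb Z_k$. Since $k$ is a prime larger than $p$, distinct $e,e'$ satisfy $\pi_j(e)=\pi_j(e')$ for at most one $j$.

**Tests:** There is one test for each way of choosing all of the following:

- a sequence $\omega_e\in\mathcal E^T$, for each $e\in\mathbb Z_k^2$;
- polynomials $y_{e,b}\in P_{2D}$ and $g_{e,b},g'_{e,b}\in P_D$, for each $e\in\mathbb Z_k^2$ and $b\in\mathbb Z_k$;
- a tuple $\zeta_{e,\iota}\in P_D^{Td}$ and polynomials $h_{e,\iota,j}\in\mathcal H_j$ ($j\in[p]$), for each $e,\iota\in\mathbb Z_k^2$.

In a uniformly random test these choices are independent and uniform. The number of tests is $|\mathcal E|^{Tk^2}Q^{O(1)}$, which is polynomial in $n$.

The *generators* of a test are the $3k^3$ polynomials $\sigma_{\omega_e}(y_{e,b})$, $\sigma_{\omega_e}(g_{e,b})$, $\sigma_{\omega_e}(g'_{e,b})$, together with the $pk^3$ polynomials
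$$H_{\iota,j,b}=\sum_{e:\ \pi_j(e)=b}\sigma_{\omega_e}(h_{e,\iota,j}).$$
Its *queries* are the $k^4=r$ polynomials
$$G_{e,\iota}=\sigma_{\omega_e}\big(y_{e,\iota_1}+g_{e,\iota_1}g'_{e,\iota_2}+z_{\omega_e}(\zeta_{e,\iota})\big)+\sum_jH_{\iota,j,\pi_j(e)}.$$
For $G\in\mathbb F[X]$ write $G^\circ=G-G(0)$. The scope of the test is the set of polynomials $G_{e,\iota}^\circ$. The set $V$ of cells is the union of all scopes.

**Options:** An option is specified by one value in $\mathbb F$ for each of the $(p+3)k^3$ generator indices. Denote these values by bars, and put
$$a_{e,\iota}=\bar y_{e,\iota_1}+\bar g_{e,\iota_1}\bar g'_{e,\iota_2}+\sum_j\bar H_{\iota,j,\pi_j(e)}.$$
The option is the set of pairs $\big(G^\circ_{e,\iota},\ a_{e,\iota}-G_{e,\iota}(0)\big)$.

**Satisfiable formulas:** Write a solution of $\mathcal E$ in the basis $\xi$. This gives a point $x^*$ with coordinates in $\mathbb F$. By (2) and the linear independence of the $\xi_\lambda$, every $\sigma_\omega(z_\omega(\zeta))$ vanishes at $x^*$. Assign to each cell its value at $x^*$. In each test, take the option that gives each generator its value at $x^*$. Then $a_{e,\iota}=G_{e,\iota}(x^*)$ for all $e,\iota$, so the test is passed.

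**Unsatisfiable formulas:** Fix an $L$-list assignment $\Lambda$, with empty lists for polynomials outside $V$. Define
$$\phi(G,a)=\mathbf 1[\,a-G(0)\in\Lambda(G^\circ)\,],\qquad\bar\phi(G)=|\Lambda(G^\circ)|/Q,\qquad\Delta(G,a)=\phi(G,a)-\bar\phi(G).$$
Then $\bar\phi\le Q^{-1/2}$, $|\Delta|\le1$ and $\sum_{\kappa\in\mathbb F}\Delta(G+\kappa,a)=0$.

Fix the barred values, and with them all $a_{e,\iota}$. A random test is passed through this option with probability $\mathbb E\prod_{e,\iota}\phi(G_{e,\iota},a_{e,\iota})$. Replace the $r$ factors by $\bar\phi(G_{e,\iota})$ one at a time. The final product is at most $Q^{-r/2}$. The error in the step for $(e,\iota)$ has the form
$$\mathbb E\Big[\Delta(G_{e,\iota},a_{e,\iota})\prod_{(e',\iota')\ne(e,\iota)}\phi_{e',\iota'}(G_{e',\iota'})\Big], \tag{5}$$
where each $\phi_{e',\iota'}$ is a fixed function with values in $[0,1]$.

To bound (5), condition on all choices except
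$$\omega=\omega_e,\quad y=y_{e,\iota_1},\quad g=g_{e,\iota_1},\quad g'=g'_{e,\iota_2},\quad\zeta=\zeta_{e,\iota},\quad h_j=h_{e,\iota,j}\ \ (j\in[p]).$$
Then $G_{e,\iota}=\sigma_\omega(y+gg'+z_\omega(\zeta)+\sum_jh_j)+G_0$ for a fixed polynomial $G_0$. Each other query $G_{e',\iota'}$ falls into one of four cases.

- If $e'=e$ and $\iota'_1=\iota_1$, then $\iota'_2\ne\iota_2$, and the query is a function of $(\omega,y,g)$.
- If $e'=e$ and $\iota'_1\ne\iota_1$, it is a function of $(\omega,g')$.
- If $e'\ne e$ and $\iota'\ne\iota$, it is a function of $\omega$.
- If $e'\ne e$ and $\iota'=\iota$, its only varying terms are the $\sigma_\omega(h_j)$ with $\pi_j(e')=\pi_j(e)$. There is at most one such $j$. So the query is constant, or is a function of $(\omega[j],h_j)$ for a single $j$.

The product in (5) can thus be written as $U_\omega(y,g)\,U'_\omega(g')\prod_jW_{j,\omega[j]}(h_j)$, with all factors in $[0,1]$. Apply Lemma 6 with $\Delta_\omega(f)=\Delta(\sigma_\omega(f)+G_0,a_{e,\iota})$, and average over the conditioning. This bounds the absolute value of (5) by $2Q^{-r/2}$.

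A fixed choice of barred values therefore succeeds with probability at most $(2r+1)Q^{-r/2}$. By (1), there are $Q^{(p+3)k^3}\le Q^{r/8}$ choices. The fraction of tests passed is at most $(2r+1)Q^{-3r/8}\le Q^{-r/4}$. ■

### A.5 Amplification

Let $\Omega$ be the list of tests from Lemma 7. Let $N=2^\ell$ be the least power of two such that
$$N\ge n,\qquad N^{c_0}\ge\max(|\Omega|,Q^2),\qquad N^\gamma\ge3|V|Q^2. \tag{6}$$
Then $\ell=\Theta(\log n)$ and $\log Q=o(\ell)$.

**Observation:** Let $\delta$ be as in Theorem B, and let $\Omega_0$ be a non-empty set of size at most $N^{c_0}$. One can construct $\Gamma:[N]\times[t]\to\Omega_0$, with $t\le C\ell/\log(1/\delta)$, that has the following property. For each subset of $\Omega_0$ of density at most $\delta/3$, fewer than $N^\gamma$ indices $\tau$ have all their images $\Gamma(\tau,\cdot)$ in that subset.

To see this, compose the map of Theorem B with reduction modulo $|\Omega_0|$. Each fiber of the reduction has size at most $2N'/|\Omega_0|$, so the preimage of the subset has fewer than $\delta N'$ elements.

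**Lemma 8:** One can construct in polynomial time a test system on $V$ with tests $\tau\in[N]$, together with sets $R_\tau\subseteq\mathbb F$, such that:

1. All tests have the same number $M\le N^\gamma$ of options, and $|S(\tau)|\le5C\ell$.
2. If the formula is satisfiable, so is the system. Otherwise every $L$-list assignment passes fewer than $N^\gamma$ tests.
3. $|R_\tau|\le8C\ell L$, and each $L$-element subset of $\mathbb F$ is disjoint from $R_\tau$ for fewer than $N^\gamma$ indices $\tau$.

**Proof:** Apply the observation to $\Omega$ with $\delta=3Q^{-r/4}$. For large $Q$ this gives $t\le5C\ell/(r\log Q)$. Test $\tau$ is the conjunction of the tests $\Gamma(\tau,1),\dots,\Gamma(\tau,t)$. Its scope is the union of their scopes, and its options are all unions of one option from each. Hence $|S(\tau)|\le rt\le5C\ell$, and by (1),
$$M=Q^{(p+3)k^3t}\le2^{5C(p+3)\ell/k}\le N^\gamma.$$
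A list assignment passes $\tau$ exactly when it passes all $t$ constituent tests. So part 2 follows from Lemma 7 and the observation.

For part 3, fix $R\subseteq\mathbb F$ of size $8L$, and let $\Lambda_0\subseteq\mathbb F$ have size $L$. For uniform $(\kappa_1,\kappa_2)\in\mathbb F^2$, the points $\kappa_1a+\kappa_2$ with $a\in R$ are uniform and pairwise independent. The number of $a\in R$ with $\kappa_1a+\kappa_2\in\Lambda_0$ has mean 8 and variance at most 8. By Chebyshev's inequality, $\kappa_1R+\kappa_2$ misses $\Lambda_0$ with probability at most $1/8$.

Now apply the observation to $\mathbb F^2$ with $\delta=1/2$. Let $R_\tau$ be the union of the sets $\kappa_1R+\kappa_2$ over the at most $C\ell$ images $(\kappa_1,\kappa_2)$ of $\tau$. Since $1/8\le\delta/3$, part 3 follows. ■

### A.6 Hardness of maximum consistency

**Proof of Theorem 1:** Take the system of Lemma 8, and write $O(\tau,o)$ for option $o\in[M]$ of test $\tau$.

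**Items:** There is one item for each $(\tau,o)\in[N]\times[M]$.

**Visit pairs:** There is one row for each $(\tau,\kappa)\in[N]\times\mathbb F$, with entries
$$\mathbf A_{(\tau,\kappa),(\tau',o)}=\begin{cases}+1&\text{if }\tau'=\tau,\\-1&\text{if }\tau'\ne\tau\text{ and }O(\tau',o)\text{ meets }S(\tau)\times(R_\tau+\kappa),\\0&\text{otherwise.}\end{cases}$$

**Satisfiable formulas:** There is a function $a^*:V\to\mathbb F$ whose graph contains an option $O(\tau,o_\tau)$ of every test. Give the $N$ items $(\tau,o_\tau)$ weight one, and all other items weight zero.

The positive entries of row $(\tau,\kappa)$ contribute exactly one. The negative entries contribute nothing unless $a^*(v)\in R_\tau+\kappa$ for some $v\in S(\tau)$. For each $\tau$, this holds for at most $|S(\tau)||R_\tau|$ values of $\kappa$. The fraction of inconsistent rows is therefore at most
$$40C^2\ell^2/\sqrt Q. \tag{7}$$

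**Unsatisfiable formulas:** Let $\mathbf w$ be any non-negative real vector, and let $\mathcal T$ be the set of tests that have a consistent row. For $\tau\in\mathcal T$, fix a consistent row $(\tau,\kappa_\tau)$ and a heaviest item $(\tau,o_\tau)$ of that test. Denote the weight of this item by $w_\tau$, and put $O_\tau=O(\tau,o_\tau)$.

Order $\mathcal T$ by non-increasing $w_\tau$. Call $(v,a)\in V\times\mathbb F$ *saturated at $\tau$* if it belongs to $O_{\tau'}$ for at least $M$ tests $\tau'$ that precede $\tau$. Once saturated, it stays saturated at all later tests.

**Claim:** No element of $S(\tau)\times(R_\tau+\kappa_\tau)$ is saturated at $\tau$.

Otherwise row $(\tau,\kappa_\tau)$ has the entry $-1$ on at least $M$ items of weight at least $w_\tau$. Its $M$ positive entries lie on items of weight at most $w_\tau$. The row would then be inconsistent, which proves the claim.

For each cell $v$, consider the values $a$ such that $(v,a)$ is saturated at some test. Order them by the first such test, breaking ties arbitrarily. Let $\Lambda(v)$ contain the first $L$ of them, or all of them if there are fewer. Every $\tau\in\mathcal T$ is of at least one of the following types.

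1. *Some element of $O_\tau$ is not saturated at $\tau$.* Each element of $V\times\mathbb F$ accounts for at most $M$ such tests. So there are at most $|V|QM$ of them.

2. *Every $(v,a)\in O_\tau$ has $a\in\Lambda(v)$.* Then $\Lambda$ passes $\tau$. By Lemma 8(2), there are fewer than $N^\gamma$ such tests.

3. *Some $(v,a)\in O_\tau$ is saturated at $\tau$ and has $a\notin\Lambda(v)$.* Then $|\Lambda(v)|=L$, and all of $\{v\}\times\Lambda(v)$ is saturated at $\tau$. Since $v\in S(\tau)$, the claim shows that $R_\tau$ is disjoint from $\Lambda(v)-\kappa_\tau$. By Lemma 8(3), each of the $|V|Q$ possible values of $(v,\kappa_\tau)$ accounts for fewer than $N^\gamma$ such tests.

Thus $|\mathcal T|\le3|V|QN^\gamma$. Each test has $Q$ rows, so by (6) at most $N^{2\gamma}$ rows are consistent.

**The dataset:** Repeat each row $M$ times and add zero columns, to obtain a square matrix with $s=m=NMQ$. As in [1], each row is realized by one patient. The first visit is the indicator of the row's negative entries, and the second is the indicator of its positive entries. The whole construction is deterministic and takes polynomial time.

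If the formula is unsatisfiable, at most $MN^{2\gamma}\le N^{3\gamma}\le s^\eta$ pairs are consistent.

If it is satisfiable, the binary vector above has $N\le s/Q$ non-zero entries, and its fraction of inconsistent pairs is still bounded by (7). We have $\log s=O(\log n)$, $\ell=O(\log n)$ and $\log Q=\Theta((\log n)^{1-\beta/2})$. So for large $n$, both (7) and $1/Q$ are at most $2^{-(\log s)^{1-\beta}}$. ■

### A.7 The polynomial-time cases

**Proof of Proposition 2:** By scaling, a given set of rows can be made consistent exactly when the system $\mathbf w\ge0$, $(\mathbf{Aw})_l\ge1$ for all rows $l$ in the set, is feasible. This is a linear program. For part 1, solve it for every set of $j+1$ rows.

For part 2, let $u=\lfloor s^\eta\rfloor+1$, so that $u\le\min(s,2s^\eta)$. Form $\lfloor s/u\rfloor$ disjoint blocks of $u$ rows. The number of blocks is at least $s/(2u)\ge s^{1-\eta}/4$. The promised weights have fewer than $s^{1-\eta}/4$ inconsistent rows, so some block contains none of them. Solving the linear program for each block therefore yields weights with at least $u>s^\eta$ consistent pairs. ■
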